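\documentclass[journal,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=*}
\setlist[itemize]{leftmargin=*}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Time-Varying Optimization for Flat Systems with Singularities: Causal Avoidance in Codimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback can make the output of a differentially flat system converge to the minimizer of a time-varying convex program. The existing guarantee needs the flat parametrization to remain valid along the motion, and this can fail even for a wheeled robot. We allow the parametrization to break down on a closed semialgebraic (or o-minimal) set, and consider smooth, strongly convex programs with a uniform Slater point and uniform local bounds on the data. If the singular set has codimension at least two, we construct a deterministic causal feedback that avoids it from every nonsingular initial condition and converges at any prescribed exponential rate. A strictly feasible start keeps the inequality constraints satisfied at all times. No input limits are imposed. Given a bound on one derivative of the nominal trajectory, the feedback maintains an explicit clearance from the singular set. For constant bounds, no deterministic causal correction of the same size improves this clearance by more than a constant factor. If the codimension is less than two, there is a problem whose minimizer cannot be tracked, together with its derivatives, without meeting the singular set.
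\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{heeled} robots, aerial vehicles, and many other mechanical systems are differentially flat: their states and inputs can be computed from an output and finitely many of its derivatives \cite{fliess}. Zheng, Simpson-Porco, and Mallada \cite{zsm} use this property to merge planning with control. They describe a task by a time-varying optimization (TV-O) problem in the flat output and impose stable linear dynamics on the gradient of a barrier function. Their main result \cite[Thms.~10 and 11]{zsm} is that the output converges to the constrained minimizer from every initial condition.

That result relies on a flat parametrization that is defined wherever the assigned dynamics may lead. The usual parametrizations have singularities, such as zero speed for a wheeled robot and free fall for a multirotor. The minimizer is unknown in advance, so the designer cannot check that it stays away from them. Section~\ref{sec:wmr} gives a smooth, unconstrained problem for which the robot studied in \cite{zsm} cannot realize the assigned dynamics with any input.

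Existing treatments of singularities are mainly of three kinds. Planning methods choose a route and a sequence of flat charts beforehand \cite{klo}. Crossing methods modify feedback linearization near a singularity, under hypotheses on the system and on how the singularity is approached \cite{hirschorn,tomlin,borisevich}. Vehicle-specific methods exploit the structure of a particular model \cite{oriolo,tariq,wlw1,wlw2}. To our knowledge, none of them gives exact asymptotic tracking of an arbitrary, causally revealed minimizer for a general class of singular flat systems. We obtain such a guarantee from a condition on the dimension of the singular set.

\smallskip
\subsubsection*{Contributions}
We apply the optimization feedback to a shifted output, and choose the shift online from a fixed finite family of polynomial arcs. For closed semialgebraic or o-minimal singular sets, and programs satisfying Assumptions~\ref{ass:convex} and \ref{ass:reg}, the results are the following.

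\begin{itemize}\itemsep=2pt
\item \emph{Convergence despite Singularities.} If the singular set has codimension at least two, the closed loop avoids it from every nonsingular initial condition, and the output converges to the minimizer at a prescribed exponential rate (Theorem~\ref{thm:main}). Neither a preview of the data nor a bound on their time derivatives is needed. An empty singular set gives the setting of \cite[Thms.~10 and 11]{zsm}.

\item \emph{Constraints during Transients.} The same theorem treats equality and inequality constraints together. The inequalities hold at all times after a strictly feasible start, and after a prescribed time otherwise. Such a transient guarantee is listed as future work in \cite{zsm}.

\item \emph{Optimal Clearance.} A bound on one derivative of the nominal trajectory yields an explicit lower bound on a weighted distance to the singular set (Theorem~\ref{thm:avoid}). For constant bounds and every nonempty singular set of codimension at least two, it is optimal up to a constant factor among deterministic causal corrections of the same size (Theorem~\ref{thm:sharp}).

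\item \emph{Necessity of Codimension Two.} For every singular set of smaller codimension, there is a periodic problem whose minimizer cannot be tracked together with its derivatives by any nonsingular trajectory (Theorem~\ref{thm:codim}).
\end{itemize}

\smallskip
\subsubsection*{Other related literature}
Our construction draws on three lines of work.

\noindent\textbf{Time-varying and safe optimization.} Fazlyab \emph{et al.} \cite{fazlyab} introduced a logarithmic barrier flow with moving weight and slack for an integrator, and proved that it stays in the domain of the barrier. Our nominal dynamics combine their barrier with the higher-order target system of \cite{zsm} and a classical quadratic penalty \cite{fiacco}. The multiplier estimate adapts the one in \cite{zsm}. Control barrier functions offer another route to transient safety in feedback optimization \cite{delim}.

\noindent\textbf{Tracking near singularities.} Among recent results, Borisevich \cite{borisevich} proves bounded crossing and recovery of tracking at isolated transversal singularities. Tariq \emph{et al.} \cite{tariq} handle zero speed for the unicycle through a quadratic program. Willebeek-LeMair and Woolsey \cite{wlw1,wlw2} achieve practical tracking through free fall. Accepting a small offset in order to keep a feedback regular is also the idea behind the transverse functions of Morin and Samson \cite{morin} for driftless systems.

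\noindent\textbf{Quantitative transversality.} By Thom's transversality theorem \cite{gg}, the jets of a generic curve miss a given submanifold of codimension two. This explains our threshold, but gives neither a deterministic online rule nor a clearance. Making transversality quantitative through polynomial approximation is due to Yomdin \cite{yomdin}, and Donaldson \cite{donaldson} showed how to assemble local perturbations into a global one. Our cube count is the classical argument behind Vitushkin's entropy bounds \cite{yc}, and our selection rule is a form of the method of conditional probabilities \cite{alon}. We use these tools to build a perturbation forward in time, with uniform constants on an infinite horizon, and we prove a matching limit for causal rules.

\subsubsection*{Outline of the paper}
Sections~\ref{sec:flat} and \ref{sec:problem} describe the systems and the problem. Section~\ref{sec:nominal} constructs the nominal dynamics, and Section~\ref{sec:avoid} the correction. They are combined in Section~\ref{sec:main}. Section~\ref{sec:limits} contains the two converse results, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the Appendix.

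\subsubsection*{Notation}
We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, and $y^{[j]}=(y,\dot y,\dots,y^{(j)})$. Gradients and Hessians are taken in $y$. For $N=mk$, a \emph{jet} is a vector $\zeta=(\zeta_0,\dots,\zeta_{k-1})\in\R^N$ with blocks $\zeta_j\in\R^m$. Its Taylor polynomial is $P_\zeta(\sigma):=\sum_{j<k}\zeta_j\sigma^j/j!$. For a time scale $\tau>0$, let
\[
|\zeta|_\tau:=\max_{0\le j<k}\tau^{\,j-k+1}\|\zeta_j\|,
\]
and let $\dist_\tau$ be the associated distance. The distance to the empty set is $+\infty$.

\section{Differential Flatness and Singular Sets}\label{sec:flat}

Consider a system with $m$ inputs,
\begin{equation}\label{eq:plant}
\dot x=f(x,u),
\end{equation}
and a flat output $y\in\R^m$.

We call a set \emph{definable} if it belongs to a fixed o-minimal expansion of the real field \cite{vdd,vdm}. The reader may take this to mean semialgebraic, that is, described by finitely many polynomial equations and inequalities. Larger structures also admit the exponential and analytic functions restricted to compact boxes. Definable sets are closed under Boolean operations, products, and projections. We use the following facts from \cite{vdd,vdm}.
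\begin{enumerate}[label=(F\arabic*)]
\item A definable set is a finite union of $C^2$ submanifolds, and its dimension is the largest of their dimensions ($-\infty$ for the empty set). Projections do not increase dimension. If every fiber of a definable set $X\subset\R\times\R^D$ over $\R$ has dimension at most $l$, then $\dim X\le l+1$.
\item If $X\subset\R^{D'}\times\R^D$ is definable, the number of connected components of its fibers over $\R^{D'}$ is uniformly bounded.
\end{enumerate}

\begin{ass}[Flatness outside a singular set]\label{ass:flat}
There are an integer $k\ge1$, a closed definable set $\Sigma\subsetneq\R^N$ with $N=mk$, and smooth maps $\varphi$ on $\R^N\setminus\Sigma$ and $\alpha$ on $(\R^N\setminus\Sigma)\times\R^m$, with the following property. For every $C^k$ curve $y$ whose jet $y^{[k-1]}$ avoids $\Sigma$,
\begin{equation}\label{eq:param}
x=\varphi(y^{[k-1]}),\qquad u=\alpha(y^{[k-1]},y^{(k)})
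\end{equation}
is a trajectory of \eqref{eq:plant} with output $y$.
\end{ass}

If $\varphi$ or the singular set involves $y^{(k)}$, one increases $k$ by one. As in \cite{zsm}, the jet $y^{[k-1]}$ is available for feedback; it represents the state of the plant and of its dynamic compensator. Thus the input $u=\alpha(y^{[k-1]},v)$ produces $y^{(k)}=v$ until the jet reaches $\Sigma$. An initial condition is \emph{nonsingular} if $y^{[k-1]}(0)\notin\Sigma$.

\section{Problem Statement}\label{sec:problem}

The task is specified by the program
\begin{equation}\label{eq:tvo}
\begin{aligned}
y^*(t):=\argmin_{y\in\R^m}\ & f_0(y,t)\\
\text{s.t. }\ & f_i(y,t)\le0,\quad i\in[p],\\
& A(t)y=b(t),
\end{aligned}
\end{equation}
where $A(t)\in\R^{q\times m}$. Either family of constraints may be absent. We want a feedback that uses only present and past data, keeps $y^{[k-1]}$ outside $\Sigma$, and drives $y(t)-y^*(t)$ to zero exponentially.

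\begin{ass}[Codimension two]\label{ass:codim}
$\dim\Sigma\le N-2$.
\end{ass}

\begin{ass}[Smoothness and convexity]\label{ass:convex}
The maps $f_0,\dots,f_p,A,b$ are $C^\infty$. Each $f_i(\cdot,t)$ is convex, and $\nabla^2f_0\succeq m_fI$ everywhere for some $m_f>0$.
\end{ass}

\begin{ass}[Uniform regularity]\label{ass:reg}
The following hold for all $t\ge0$, with positive constants independent of $t$.
\begin{enumerate}
\item For every $R>0$, $\|\nabla f_i(y,t)\|\le G(R)$ when $\|y\|\le R$ and $0\le i\le p$.
\item Some point $y_{\rm s}(t)$ satisfies $\|y_{\rm s}(t)\|\le R_{\rm s}$, $A(t)y_{\rm s}(t)=b(t)$, and $f_i(y_{\rm s}(t),t)\le-\rho$ for $i\in[p]$.
\item $\underline a\|\nu\|\le\|A(t)^\T\nu\|\le\bar a\|\nu\|$ for all $\nu\in\R^q$.
\end{enumerate}
\end{ass}

Without equality constraints, Assumptions~\ref{ass:convex} and \ref{ass:reg} are Assumptions 1, 2, and 5 of \cite{zsm}, all of which are required by \cite[Thm.~11]{zsm}.

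\subsection{Example \#1: Wheeled Mobile Robot}\label{sec:wmr}

Let $y=(x_1,x_2)$ and
\[
\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2,
\]
with $x_3$ taken modulo $2\pi$. Here $k=2$, $u_1=\|\dot y\|$, and $u_2=\det(\dot y,\ddot y)/\|\dot y\|^2$. The set $\Sigma=\{\zeta_1=0\}$ has codimension two.

Take a smooth function $\omega$ that is positive on $(0,2)$ and zero elsewhere. Define a bounded target by
\[
\dot y_{\rm d}(t)=\big(\omega(1-t),\,\omega(t-1)\big),\qquad y_{\rm d}(0)=0,
\]
and let $f_0=\frac12\|y-y_{\rm d}(t)\|^2$. The initial condition $y^{[1]}(0)=y_{\rm d}^{[1]}(0)$ is nonsingular. From it, the dynamics assigned in \cite{zsm} give $y\equiv y_{\rm d}$ for all choices of gains. This requires $\sin x_3=0$ on $[0,1)$ and $\cos x_3=0$ on $(1,3)$. No continuous heading satisfies both, even if the robot may reverse.

\subsection{Example \#2: Multirotor}

Take thrust and body rates as inputs, and position $z\in\R^3$ and a yaw angle as the flat output, so that $k=3$. Let $\hat z$ be the upward unit vector and $F=\ddot z+g_0\hat z$, where $g_0$ is the gravitational acceleration. The attitude is the yaw rotation followed by the shortest rotation from $\hat z$ to $F/\|F\|$ \cite{watterson}. This is smooth unless $F$ lies on the closed downward half-line, which has codimension two.

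Assumption~\ref{ass:codim} is preserved under finite unions. It therefore also holds for teams of such vehicles.

\subsection{Key Features}

We write the output as $y=\eta+e$. The \emph{nominal output} $\eta$ follows optimization dynamics that ignore $\Sigma$. The \emph{correction} $e$ is a small piecewise polynomial that keeps the jet of $y$ away from $\Sigma$. The difficulty is that a correction which is harmless now may lead to a position from which every continuation passes close to $\Sigma$. We show that looking one step further ahead prevents this forever.

\section{Nominal Optimization Dynamics}\label{sec:nominal}

Fix a rate $\beta\ge0$ and let $c(t)=c_0\mathrm e^{\beta t}$ with $c_0\ge1$. Set $T_{\rm s}=0$ if $f_i(y(0),0)<0$ for all $i\in[p]$; otherwise fix any $T_{\rm s}>0$. Choose $s_1\in(0,\rho/2]$ and a smooth function $s\ge-\rho/2$ such that
\begin{equation}\label{eq:slack}
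s(0)>\max_{i\in[p]}f_i(y(0),0),\quad s(t)=-\frac{s_1}{c(t)}\ \text{ for }t\ge T_{\rm s}.
\end{equation}
When $T_{\rm s}=0$, this only requires $s_1$ to be small. The negative slack leaves room for the correction. On the set where $f_i(y,t)<s(t)$ for all $i\in[p]$, define
\begin{align*}
\Phi(y,t):={}&f_0(y,t)+\frac{c(t)}2\|A(t)y-b(t)\|^2\\
&-\frac1{c(t)}\sum_{i=1}^p\log\big(s(t)-f_i(y,t)\big).
\end{align*}
Choose $a_0,\dots,a_{k-1}$ so that all roots of $X^k+\sum_{j<k}a_jX^j$ have real part less than $-\beta$. Following \cite{zsm}, we impose
\begin{equation}\label{eq:target}
w^{(k)}+\sum_{j=0}^{k-1}a_jw^{(j)}=0,\qquad w(t):=\nabla\Phi(\eta(t),t).
\end{equation}
The derivative $\eta^{(k)}$ enters only through the term $\nabla^2\Phi\,\eta^{(k)}$, and $\nabla^2\Phi\succeq m_fI$. So \eqref{eq:target} can be solved for it, and we define $\eta$ by the resulting smooth equation
\begin{equation}\label{eq:nominal}
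\eta^{(k)}=g(\eta^{[k-1]},t),\qquad \eta^{[k-1]}(0)=y^{[k-1]}(0).
\end{equation}

We say that the data have \emph{bounded derivatives} if, for every $R$, each partial derivative of positive order of $f_0,\dots,f_p,A,b$ in $(y,t)$ is bounded on $\{\|y\|\le R\}\times[0,\infty)$. This extra property is used only for estimates of inputs and clearance.

\begin{lem}[Nominal trajectory]\label{lem:nominal}
Let Assumptions~\ref{ass:convex} and \ref{ass:reg} hold.
\begin{enumerate}[label=(\roman*)]
\item The solution of \eqref{eq:nominal} is smooth on $[0,\infty)$, and $f_i(\eta(t),t)<s(t)$ for all $t\ge0$ and $i\in[p]$.
\item For every $W>0$ there are $R$ and $C$, depending only on $W$, $p$, and the constants in the assumptions, such that whenever $\|w(t)\|\le W$ we have $\|\eta(t)\|\le R$ and, at that time,
\begin{multline*}
\|\eta-y^*\|^2+|f_0(\eta,t)-f_0(y^*,t)|+\|A\eta-b\|\\
\le C\big(\|w\|+|s|+1/c\big).
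\end{multline*}
\item If the data have bounded derivatives, then for each $j\ge1$, $\|\eta^{(j)}(t)\|=O(\mathrm e^{(3j-2)\beta t})$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:nominal}.\end{proof}

\section{Singularity Avoidance Framework}\label{sec:avoid}

In this section $\eta$ is any $C^n$ curve on $[t_0,\infty)$, where $n\ge k$ is a design parameter. At time $t$ the controller knows $\eta^{[n-1]}(t)$. For $\varepsilon_0,M_0>0$ and $\beta,\gamma\ge0$, set
\begin{equation}\label{eq:scales}
\begin{gathered}
\varepsilon(t):=\varepsilon_0\mathrm e^{-\beta t},\qquad M(t):=M_0\mathrm e^{\gamma t},\\
\tau(t):=\big(\varepsilon(t)/M(t)\big)^{1/(n-k+1)}.
\end{gathered}
\end{equation}
Here $\varepsilon$ is the allowed size of the correction and $M$ is a presumed bound on $\|\eta^{(n)}\|$. Then $\tau$ is the horizon over which a Taylor polynomial predicts $\eta^{(k-1)}$ with an error of order $\varepsilon$.

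\subsection{A Finite Family of Arcs}

Fix a polynomial $\chi$ with $\chi(0)=0$ and $\chi(1)=1$ whose first $n$ derivatives vanish at $0$ and at $1$. For two \emph{nodes} $\xi,\xi'\in\R^N$ and ratios $\mu,r\in[\frac12,1]$, define on $[0,1]$
\begin{equation}\label{eq:arc}
\begin{aligned}
E(\sigma;\xi,\xi'):={}&(1-\chi(\sigma))P_\xi(\sigma)\\
&+\chi(\sigma)\,\mu r^{k-1}P_{\xi'}\big((\sigma-1)/r\big).
\end{aligned}
\end{equation}
Let $L\ge1$ bound $\|E^{(j)}(\sigma;\xi,\xi')\|$ for all $0\le j\le k$, all such $\sigma,\mu,r$, and all nodes in $[-1,1]^N$. For an integer $K\ge1$, put
\[
Q:=(K^{-1}\mathbb Z)^N\cap[-1,1]^N,\qquad \delta:=\frac1{6\cdot2^kK}.
\]

A \emph{step} consists of an interval $[\bar t,\bar t+h]$, an amplitude $d>0$, ratios $\mu,r\in[\frac12,1]$, and a polynomial curve $\pi$ of degree less than $n$. A pair $(\xi,\xi')$ is \emph{safe} for the step if the curve
\begin{equation}\label{eq:pred}
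\hat y(t):=\pi(t)+dh^{k-1}E\big((t-\bar t)/h;\xi,\xi'\big)
\end{equation}
satisfies $\dist_h(\hat y^{[k-1]}(t),\Sigma)\ge2\delta d$ on the whole interval.

\begin{lem}[Most pairs are safe]\label{lem:count}
Let $\Sigma$ be closed and definable, and let Assumption~\ref{ass:codim} hold. There is $K$, depending only on $\Sigma,m,k,n$, such that for every step at most $|Q|^2/9$ pairs in $Q\times Q$ are unsafe.
\end{lem}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

The same $K$ works for every amplitude, step length, and prediction $\pi$, however fast $\pi$ moves. We fix this $K$ from now on.

\subsection{The Selection Rule}

Let $\theta:=\delta/(18L)$, and define
\[
h_i:=\theta\tau(t_i),\qquad t_{i+1}:=t_i+h_i,\qquad d_i:=\frac{\varepsilon(t_i)}{2L}.
\]
Step $i$ has interval $[t_i,t_{i+1}]$, amplitude $d_i$, and ratios $\mu=d_{i+1}/d_i$ and $r=h_{i+1}/h_i$. Its polynomial $\pi_i$ is the Taylor polynomial of $\eta$ of degree $n-1$ at the \emph{previous} update time $t_{i-1}$, or at $t_0$ if $i=0$. Hence steps $i$ and $i+1$ are both known at time $t_i$.

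Call $\xi\in Q$ \emph{viable} for a step if $(\xi,\xi')$ is unsafe for at most $|Q|/3$ nodes $\xi'\in Q$. Starting from $\xi^0=0$, proceed as follows at each time $t_i$.
\begin{enumerate}
\item Choose as $\xi^{i+1}$ the first node, in a fixed ordering of $Q$, such that $(\xi^i,\xi^{i+1})$ is safe for step $i$ and $\xi^{i+1}$ is viable for step $i+1$.
\item On $[t_i,t_{i+1}]$, use the correction
\begin{equation}\label{eq:e}
e(t):=d_ih_i^{k-1}E\big((t-t_i)/h_i;\xi^i,\xi^{i+1}\big).
\end{equation}
\end{enumerate}

\begin{thm}[Causal avoidance]\label{thm:avoid}
Let $\Sigma$ be closed and definable, and let Assumption~\ref{ass:codim} hold. There is $\kappa>0$, depending only on $\Sigma,m,k,n$, with the following property. Suppose that $\eta^{[k-1]}(t_0)\notin\Sigma$, and that $\varepsilon_0$ is below a positive threshold determined by $t_0$, $\eta^{[n-1]}(t_0)$, $M_0$, $\beta$, and $\gamma$. Then the rule always has a valid choice, $t_i\to\infty$, and $e$ is $C^n$ with $e^{[n]}(t_0)=0$. For all $t\ge t_0$,
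\begin{align}
\|e^{(j)}(t)\|&\le\varepsilon(t)\tau(t)^{k-1-j}\le\varepsilon(t),\quad 0\le j<k,\label{eq:size}\\
\|e^{(k)}(t)\|&\le\varepsilon(t)/(\kappa\tau(t)).\label{eq:effort}
\end{align}
Moreover, $y=\eta+e$ satisfies
\begin{equation}\label{eq:clear}
\dist_{\tau(t)}\big(y^{[k-1]}(t),\Sigma\big)\ge\kappa\,\varepsilon(t)
\end{equation}
at every $t$ such that $\|\eta^{(n)}\|\le M$ on $[t_0,t]$.
\end{thm}
\begin{proof}See Appendix~\ref{app:avoid}.\end{proof}

By \eqref{eq:size}, $|e^{[k-1]}|_\tau\le\varepsilon$. So a fixed fraction of the allowed deviation is retained as clearance at all times.

\section{TV-O Control of Singular Flat Systems}\label{sec:main}

We now close the loop with
\begin{equation}\label{eq:law}
u=\alpha\Big(y^{[k-1]},\ g\big(y^{[k-1]}-e^{[k-1]},t\big)+e^{(k)}\Big).
\end{equation}
Under this law $y-e$ solves \eqref{eq:nominal}. The controller therefore reads $\eta^{[k-1]}$ from the measured jet. It obtains $\eta^{(k)},\dots,\eta^{(n)}$ from $g$ and its derivatives along \eqref{eq:nominal}, which involve only current derivatives of the data.

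Our assumptions give no bound on $\eta^{(n)}$, so the correction is built in stages. Choose $M_0>\|\eta^{(n)}(0)\|$, and set $T_0=0$ and
\[
T_{\ell+1}:=\inf\{t\ge T_\ell:\|\eta^{(n)}(t)\|\ge2^\ell M(t)\},
\]
with $\inf\emptyset=\infty$. Stage $\ell$ produces a function $e_\ell$ that vanishes before $T_\ell$, in the following way.
\begin{itemize}
\item From time $T_\ell$, apply the selection rule to $\eta+\sum_{l<\ell}e_l$. In \eqref{eq:scales}, replace $M_0$ by $2^\ell M_0+\sum_{l<\ell}\sup\|e_l^{(n)}\|$. For $\ell\ge1$, replace $\varepsilon_0$ by some $\varepsilon_\ell\le2^{-\ell}\varepsilon_0$ below the threshold of Theorem~\ref{thm:avoid}.
\item At time $T_{\ell+1}$, if it is finite, set all nodes of this stage that have not yet been chosen to zero. Then $e_\ell$ has compact support and is known completely.
\end{itemize}
The correction in \eqref{eq:law} is $e:=\sum_\ell e_\ell$.

\begin{thm}[TV-O control with singularities]\label{thm:main}
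Let Assumptions~\ref{ass:flat}--\ref{ass:reg} hold, and fix $n\ge k$ and $\beta,\gamma\ge0$. For every nonsingular initial condition and all sufficiently small $\varepsilon_0$, the closed loop \eqref{eq:plant}, \eqref{eq:law} is defined on $[0,\infty)$. Its input is continuous, it makes finitely many updates on each bounded interval, and
\[
y^{[k-1]}(t)\notin\Sigma\qquad\text{for all }t\ge0.
\]
In addition, the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C$ such that, for all $t\ge0$,
\begin{align*}
\|y(t)-y^*(t)\|&\le C\mathrm e^{-\beta t/2},\\
|f_0(y(t),t)-f_0(y^*(t),t)|&\le C\mathrm e^{-\beta t},\\
\|A(t)y(t)-b(t)\|&\le C\mathrm e^{-\beta t}.
\end{align*}
\item $f_i(y(t),t)<0$ for all $i\in[p]$ and $t\ge T_{\rm s}$.
\item $\|y^{(j)}(t)-\eta^{(j)}(t)\|\le2\varepsilon_0\mathrm e^{-\beta t}$ for $0\le j<k$ and $t\ge0$.
\item If $\|\eta^{(n)}(t)\|<M(t)$ for all $t$, then \eqref{eq:effort} and \eqref{eq:clear} hold for all $t\ge0$. If only $\|\eta^{(n)}(t)\|=O(\mathrm e^{\gamma t})$, they hold with $\kappa$ replaced by a positive constant that depends on the trajectory.
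\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Every $\beta>0$ gives exponential convergence. The admissible range of $\varepsilon_0$ is determined by information available at $t=0$ and by the constants in the assumptions. As in \cite{zsm}, the constant $C$ depends on the initial condition. The clearance also gives estimates on the physical input.

\begin{cor}[Size of the input]\label{cor:input}
In Theorem~\ref{thm:main}, suppose that the data have bounded derivatives, and take $\gamma=(3n-2)\beta$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta=0$, then $x$ and $u$ are bounded on $[0,\infty)$, and
\[
\limsup_{t\to\infty}\|y(t)-y^*(t)\|\le C_0c_0^{-1/2}+2\varepsilon_0,
\]
where $C_0$ depends only on $p$ and the constants in Assumptions~\ref{ass:convex} and \ref{ass:reg}.
\item If $\beta>0$ and $\alpha$ is semialgebraic, then $\|u(t)\|=O(\mathrm e^{\vartheta\beta t})$, where $\vartheta$ depends only on the system and on $n$.
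\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:input}.\end{proof}

Under these hypotheses, any fixed accuracy is attained with bounded inputs. In case (ii), which includes the robot of Section~\ref{sec:wmr}, the input is polynomial in the reciprocal of the error bound.

\begin{rem}[Other nominal dynamics and disturbances]
The avoidance argument uses only that $\eta$ is $C^n$ and causally known. It can therefore also be added to the controllers of \cite[Thms.~3 and 7]{zsm}, under their hypotheses. For $n=k$, the predictions use only the measured jet. If a continuous disturbance $\Delta(t)$ is added to $y^{(k)}$, Theorem~\ref{thm:avoid} applies to the perturbed curve $y-e$. Hence a single stage maintains \eqref{eq:clear} as long as this curve exists and $\|g+\Delta\|\le M$.
\end{rem}

\begin{rem}[Scope]
Each update searches a finite set that does not depend on the program, the accuracy, or the time. Our bound on its size is exponential in $N$, and the constants are not optimized. Part (ii) of Theorem~\ref{thm:main} uses the unrelaxed barrier and assumes that the input does not saturate.
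\end{rem}

\section{Fundamental Limits}\label{sec:limits}

Both results of this section concern unconstrained problems with
\begin{equation}\label{eq:quad}
f_0(y,t)=\tfrac12\|y-y_{\rm d}(t)\|^2,
\end{equation}
where $y_{\rm d}$ is smooth and bounded. These satisfy Assumptions~\ref{ass:convex} and \ref{ass:reg}. Here $w=\eta-y_{\rm d}$, so $\eta^{[k-1]}-y_{\rm d}^{[k-1]}\to0$. If the initial jets agree, then $\eta=y_{\rm d}$.

\subsection{Necessity of Codimension Two}

\begin{thm}[Obstruction in codimension one]\label{thm:codim}
Let $\Sigma\subset\R^N$ be definable with $\dim\Sigma\ge N-1$. There is a smooth periodic $y_{\rm d}$ such that every $C^{k-1}$ curve $y$ with $y^{[k-1]}(t)-y_{\rm d}^{[k-1]}(t)\to0$ satisfies $y^{[k-1]}(t)\in\Sigma$ at arbitrarily large times.
\end{thm}
\begin{proof}See Appendix~\ref{app:codim}.\end{proof}

Theorems~\ref{thm:main} and \ref{thm:codim} give an exact criterion. Under Assumption~\ref{ass:flat} and for $\beta>0$, nonsingular trajectories with properties (i)--(iii) of Theorem~\ref{thm:main} exist for all programs satisfying Assumptions~\ref{ass:convex} and \ref{ass:reg} \emph{if and only if} $\dim\Sigma\le N-2$. Knowledge of the future does not help. The necessity statement concerns convergence of the whole jet within the domain of \eqref{eq:param}. It does not rule out convergence of $y$ alone, or a crossing of $\Sigma$ in another chart.

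\subsection{Optimality of the Clearance}

Fix constants $\varepsilon,M>0$ and a jet $\zeta^0$, and let $\tau$ be given by \eqref{eq:scales}. Let $\mathcal H$ be the set of smooth bounded curves $\eta$ on $[0,\infty)$ with $\eta^{[n-1]}(0)=(\zeta^0,0,\dots,0)$ and $\|\eta^{(n)}\|\le M$. Each is the nominal trajectory of a problem \eqref{eq:quad}.

A \emph{causal correction of size $\varepsilon$} assigns to each $\eta\in\mathcal H$ a $C^{k-1}$ curve $e=e[\eta]$ with $e^{[k-1]}(0)=0$ and $\|e^{(j)}\|\le\varepsilon$ for $0\le j<k$. For every $t>0$, its restriction to $[0,t]$ may depend only on the restriction of $\eta$ to $[0,t]$.

\begin{thm}[Limit on causal clearance]\label{thm:sharp}
For $n\ge k$ there is $C_*$, depending only on $k$ and $n$, with the following property. For every nonempty $\Sigma\subset\R^N$ and every causal correction of size $\varepsilon$, there is $\eta\in\mathcal H$ such that $y=\eta+e[\eta]$ satisfies
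\[
\dist_\tau\big(y^{[k-1]}(t),\Sigma\big)\le C_*\varepsilon
\]
at arbitrarily large times.
\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

For $\beta=\gamma=0$, $\zeta^0\notin\Sigma$, and small $\varepsilon$, the rule of Theorem~\ref{thm:avoid} is a causal correction of size $\varepsilon$. Its clearance is thus optimal up to the factor $C_*/\kappa$, although competing corrections may move the lower derivatives much further than \eqref{eq:size} permits. For example, let $m\ge2$ and $\Sigma=\{\zeta_0=0\}$, the singularity of polar coordinates. The best lower bound on $\inf_t\|y(t)\|$ that can be guaranteed is then of order
\[
\varepsilon\tau^{k-1}=M\,(\varepsilon/M)^{n/(n-k+1)}\qquad(\varepsilon\to0).
\]

\section{Conclusions and Future Work}\label{sec:conclusion}

Under Assumptions~\ref{ass:convex} and \ref{ass:reg}, exponential tracking of a constrained minimizer extends to all flat systems whose singular set is closed, definable, and of codimension at least two. The codimension cannot be lowered if the whole jet is to converge, and for constant bounds the clearance has the best causal order. Three questions remain open here: which singular hypersurfaces permit convergence of the output alone, how to select the correction efficiently in high dimension, and how to respect a prescribed input limit.

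\appendix

\subsection{Proof of Lemma~\ref{lem:nominal}}\label{app:nominal}

\emph{(i)} The domain of $\Phi(\cdot,t)$ is open and convex, and contains $y_{\rm s}(t)$ because $s\ge-\rho/2$. The function is strongly convex and tends to $+\infty$ at the boundary. Hence $\Phi(y,t)-v^\T y$ has a unique minimizer for each $v$, and $\nabla\Phi(\cdot,t)$ is a bijection onto $\R^m$. By the implicit function theorem, its inverse $Y(v,t)$ is smooth in $(v,t)$. Along the local solution of \eqref{eq:nominal}, $w$ solves the linear equation \eqref{eq:target}, and so extends to $[0,\infty)$. Then $\eta(t)=Y(w(t),t)$ extends the solution and stays in the domain.

\emph{(ii)} We omit the argument $t$. Put
\[
\lambda_i:=\frac1{c\,(s-f_i(\eta))}>0,\qquad \nu:=c\,(A\eta-b),
\]
so that
\begin{equation}\label{eq:stat}
w=\nabla f_0(\eta)+\sum_{i=1}^p\lambda_i\nabla f_i(\eta)+A^\T\nu .
\end{equation}
Let $z$ satisfy $Az=b$. Then $\nu^\T A(z-\eta)\le0$. Convexity gives $\nabla f_i(\eta)^\T(z-\eta)\le f_i(z)-f_i(\eta)$, and by definition $-\lambda_if_i(\eta)=1/c-s\lambda_i$. Taking the inner product of \eqref{eq:stat} with $\eta-z$ therefore yields
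\begin{equation}\label{eq:key}
\nabla f_0(\eta)^\T(\eta-z)\le\|w\|\|\eta-z\|+\frac pc+\sum_{i=1}^p\lambda_i\big(f_i(z)-s\big).
\end{equation}

First take $z=y_{\rm s}$, for which $f_i(z)-s\le-\rho/2$. Strong convexity and $c\ge1$ give
\[
m_f\|\eta-y_{\rm s}\|^2+\tfrac\rho2\|\lambda\|_1\le\big(W+G(R_{\rm s})\big)\|\eta-y_{\rm s}\|+p .
\]
This bounds $\eta$ and $\lambda$. Then \eqref{eq:stat} and Assumption~\ref{ass:reg} bound $\nu$.

By Slater's condition, $y^*$ has KKT multipliers $(\lambda^*,\nu^*)$. The inner product of the stationarity equation with $y^*-y_{\rm s}$, together with complementarity, gives
\[
m_f\|y^*-y_{\rm s}\|^2+\rho\|\lambda^*\|_1\le G(R_{\rm s})\|y^*-y_{\rm s}\|.
\]
So $y^*$ and $\lambda^*$ are bounded, and stationarity bounds $\nu^*$.

Next take $z=y^*$ in \eqref{eq:key}. With $\Gamma:=f_0(\eta)-f_0(y^*)$, strong convexity gives
\[
\Gamma+\tfrac{m_f}2\|\eta-y^*\|^2\le\|w\|\|\eta-y^*\|+p/c+|s|\|\lambda\|_1 .
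\]
Since $y^*$ minimizes the Lagrangian at $(\lambda^*,\nu^*)$ and $f_i(\eta)<s$,
\begin{align*}
\Gamma&\ge-\sum_{i=1}^p\lambda_i^*f_i(\eta)-(\nu^*)^\T(A\eta-b)\\
&\ge-|s|\|\lambda^*\|_1-\|\nu^*\|\|\nu\|/c .
\end{align*}
These two inequalities and $\|A\eta-b\|=\|\nu\|/c$ prove (ii).

\emph{(iii)} All derivatives of $w$ and of $s$ are bounded, and $1/(s-f_i(\eta))=c\lambda_i=O(c)$. Let $\Psi=\nabla\Phi$ and $z(t)=(\eta(t),t)$. A derivative of order $l\ge1$ of the barrier part of $\Psi$ is a sum of terms of size $O(1/c)$ times at most $l+1$ factors $1/(s-f_i)$. The derivatives of the other parts are $O(c)$. Hence $D^l\Psi(z(t))=O(c^l)$.

Differentiating $\Psi(z(t))=w(t)$ and using $\nabla^2\Phi\succeq m_fI$ gives $\dot z=O(c)$. For $j\ge2$, the chain rule expresses $w^{(j)}-\nabla^2\Phi\,\eta^{(j)}$ as a linear combination of terms
\[
D^l\Psi(z)\big[z^{(j_1)},\dots,z^{(j_l)}\big],\qquad j_1+\dots+j_l=j,
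\]
with $l\ge2$ and $j_1,\dots,j_l\ge1$. By induction each is $O(c^{\,l+3j-2l})$, which is $O(c^{3j-2})$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $D=2N$ and write $X=(\xi,\xi')\in\R^D$. For a given step, let $Z$ be the set of all $X\in\R^D$ for which the jet of \eqref{eq:pred} meets $\Sigma$ at some time in the interval. This set does not depend on $K$.

\emph{1) Unsafe pairs are close to $Z$.} For fixed $\sigma\in[0,1]$, the map $X\mapsto E^{[k-1]}(\sigma;X)$ is linear. It is also onto. Given a jet $\zeta$, let $P:=P_\zeta(\cdot-\sigma)$ and
\[
\xi_j=P^{(j)}(0),\qquad \xi'_j=\mu^{-1}r^{\,j-k+1}P^{(j)}(1).
\]
Both polynomials blended in \eqref{eq:arc} then equal $P$, so $E=P$ has jet $\zeta$ at $\sigma$. Since $\sum_l1/l!<3$ and $\mu,r\ge\frac12$, this preimage satisfies
\begin{equation}\label{eq:rinv}
\|X\|_\infty\le3\cdot2^k\max_j\|\zeta_j\|.
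\end{equation}

Suppose that $X$ is unsafe. At some time $t$ there is $\zeta^*\in\Sigma$ for which the vectors
\[
\zeta_j:=\frac{\zeta^*_j-\hat y^{(j)}(t)}{d\,h^{k-1-j}},\qquad 0\le j<k,
\]
have norm less than $2\delta$. Adding to $X$ the preimage of $\zeta$ at $\sigma=(t-\bar t)/h$ gives a point of $Z$. By \eqref{eq:rinv} and the choice of $\delta$, every unsafe pair in $Q\times Q$ is thus within $1/K$ of $Z\cap[-2,2]^D$ in the maximum norm.

\emph{2) $Z$ is null and has bounded complexity.} Consider the definable set of $(\sigma,X)\in[0,1]\times\R^D$ such that $\hat y^{[k-1]}(\bar t+h\sigma)\in\Sigma$. Its fiber over $\sigma$ is the preimage of $\Sigma$ under a surjective affine map, so it has dimension at most $D-2$. By (F1), $\dim Z\le D-1$, and $Z$ has Lebesgue measure zero.

The jet in question is a polynomial function of $\sigma$, $X$, $h$, $d$, $\mu$, $r$, and the coefficients of $\pi(\bar t+\cdot)$. Hence the sets $Z$ of all steps are fibers of one definable set. The same holds for their sections by planes on which a given group of coordinates is constant. By (F2), there is $B$, independent of the step, such that $Z$ and all these sections have at most $B$ connected components.

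\emph{3) Counting cubes.} Tile $\R^D$ by a lattice of closed axis-parallel cubes of side $1/K$. Because $Z$ is null, we can translate the lattice so that no vertex lies in $Z$.

Consider a cube that meets $Z\cap[-2,2]^D$. It is contained in $[-3,3]^D$. Among its faces that meet $Z$, including the cube itself, choose one of least dimension $l$ and call it $F$. Then $l\ge1$, and the relative boundary of $F$ misses $Z$. So the relative interior of $F$ contains a whole component of $Z\cap\Pi$, where $\Pi$ is the affine hull of $F$.

Distinct $l$-faces in $\Pi$ have disjoint relative interiors, so at most $B$ faces are chosen with affine hull $\Pi$. At most $2^D(6K+1)^{D-1}$ lattice planes of positive dimension meet $[-3,3]^D$, and each face belongs to at most $2^D$ cubes. Hence at most $4^DB(6K+1)^{D-1}$ cubes meet $Z\cap[-2,2]^D$.

At most $4^D$ points of $Q\times Q$ lie within $1/K$ of a given cube. By part 1), the proportion of unsafe pairs is at most
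\[
16^DB\,\frac{(6K+1)^{D-1}}{(2K+1)^D}\le\frac{48^DB}{2K+1}.
\]
This is at most $1/9$ for $K=5\cdot48^DB$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:avoid}}\label{app:avoid}

Take $\varepsilon_0$ so small that $\tau(t_0)\le1$ and $(\beta+\gamma)\tau(t_0)\le\log2$. The function $\tau$ is positive and nonincreasing, so $t_i\to\infty$. Since $\theta\le\frac12$, two consecutive steps last at most $\tau(t_0)$. Over such a period each of $\varepsilon$, $M$, and $\tau$ changes by a factor of at most two. Thus the ratios of every step lie in $[\frac12,1]$, and on $[t_i,t_{i+1}]$
\begin{equation}\label{eq:compare}
\theta\tau(t)\le h_i\le\tau(t),\qquad \frac{\varepsilon(t)}{2L}\le d_i\le\frac{\varepsilon(t)}L .
\end{equation}
Set $\kappa:=\theta^k\delta/(2L)$.

\emph{1) Size and smoothness.} For any nodes in $Q$, \eqref{eq:e} gives $\|e^{(j)}\|\le Ld_ih_i^{k-1-j}$ for $j\le k$. With \eqref{eq:compare} and $\kappa\le\theta$, this proves \eqref{eq:size} and \eqref{eq:effort}. By the choice of $\chi$, $\mu$, and $r$, the one-sided derivatives of $e$ at $t_i$ up to order $n$ are those of
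\[
t\mapsto d_ih_i^{k-1}P_{\xi^i}\big((t-t_i)/h_i\big).
\]
So $e$ is $C^n$, and $e^{[n]}(t_0)=0$ because $\xi^0=0$. None of this depends on how the later nodes are selected.

\emph{2) The first step.} As $\varepsilon_0\to0$, both $h_0$ and $d_0$ tend to zero. By \eqref{eq:size}, the jets of the curves \eqref{eq:pred} of step $0$ converge to $\eta^{[k-1]}(t_0)$, uniformly over the interval and over $Q\times Q$. This limit lies outside the closed set $\Sigma$, and $\dist_{h_0}\ge\dist_1$. So for all small $\varepsilon_0$, every pair is safe for step $0$, and $\xi^0$ is viable. The threshold depends on $\eta$ only through $\pi_0$.

\emph{3) The rule never stops.} Suppose that $\xi^i$ is viable for step $i$. Then at most $|Q|/3$ successors form an unsafe pair with it. A node that is not viable for step $i+1$ starts more than $|Q|/3$ unsafe pairs of that step. By Lemma~\ref{lem:count}, there are at most $|Q|/3$ such nodes. At least a third of $Q$ therefore meets both requirements, and the induction continues.

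\emph{4) Clearance.} Let $t\in[t_i,t_{i+1}]$, and suppose that $\|\eta^{(n)}\|\le M$ on $[t_0,t]$. The expansion point of $\pi_i$ precedes $t$ by at most $3h_i$, and $M\le2M(t_i)$ in between. Taylor's theorem and $3^l/l!\le9/2$ give
\[
\|\eta^{(j)}(t)-\pi_i^{(j)}(t)\|\le9M(t_i)h_i^{\,n-j},\qquad 0\le j<k.
\]
Consequently,
\begin{align*}
\big|\eta^{[k-1]}(t)-\pi_i^{[k-1]}(t)\big|_{h_i}&\le9M(t_i)h_i^{\,n-k+1}\\
&=9\theta^{\,n-k+1}\varepsilon(t_i)\le\delta d_i .
\end{align*}
The chosen pair is safe, so $\dist_{h_i}(y^{[k-1]}(t),\Sigma)\ge\delta d_i$. Finally, \eqref{eq:compare} gives $|\cdot|_{\tau(t)}\ge\theta^{k-1}|\cdot|_{h_i}$ and $d_i\ge\varepsilon(t)/(2L)$, which proves \eqref{eq:clear}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:nominal}(i), $\eta$ is smooth on $[0,\infty)$. The ratio $\|\eta^{(n)}\|/M$ is continuous and starts below one. Hence the finite times $T_\ell$ are strictly increasing, and only finitely many lie in any bounded interval.

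We show by induction that each stage is well defined and avoids $\Sigma$. Suppose that $\eta_\ell:=\eta+\sum_{l<\ell}e_l$ is $C^n$ and has a nonsingular jet at $T_\ell$. This holds for $\ell=0$. On $[T_\ell,T_{\ell+1}]$, $\|\eta_\ell^{(n)}\|$ obeys the bound used in stage $\ell$, because $\gamma\ge0$. By Theorem~\ref{thm:avoid}, the jet of $\eta_{\ell+1}=\eta_\ell+e_\ell$ avoids $\Sigma$ on this interval, including its right endpoint if that is finite. By part 1) of Appendix~\ref{app:avoid}, $e_\ell$ is $C^n$ on $[0,\infty)$ and satisfies \eqref{eq:size} with its own tolerance, even after its remaining nodes are set to zero. This completes the induction.

On $[T_\ell,T_{\ell+1}]$ we have $\eta+e=\eta_{\ell+1}$. So $y:=\eta+e$ is $C^n$, has the prescribed initial jet, and avoids $\Sigma$. It solves
\[
y^{(k)}=g\big(y^{[k-1]}-e^{[k-1]},t\big)+e^{(k)},
\]
and it is the only solution because $g$ is smooth. By Assumption~\ref{ass:flat}, it defines the closed-loop trajectory, whose input is continuous. Each stage makes finitely many updates in bounded time. Summing \eqref{eq:size} over the stages gives (iii).

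By \eqref{eq:target}, $\|w(t)\|\le W\mathrm e^{-\beta t}$, where $W$ is determined by $w^{[k-1]}(0)$ and the gains. Also $|s|+1/c=O(\mathrm e^{-\beta t})$. Lemma~\ref{lem:nominal}(ii) gives $\|\eta\|\le R$ and the estimates in (i) for $\eta$. Require
\[
2\varepsilon_0\le\min\Big\{1,\ \frac{s_1}{c_0\,G(R+1)}\Big\}.
\]
Then $\|y\|\le R+1$, and for $0\le i\le p$,
\[
|f_i(y,t)-f_i(\eta,t)|\le2\,G(R+1)\,\varepsilon(t)\le s_1/c(t).
\]
Together with $\|y-\eta\|\le2\varepsilon(t)$ and $\|A\|\le\bar a$, this proves (i). Since $f_i(\eta,t)<-s_1/c(t)$ for $t\ge T_{\rm s}$, it also proves (ii).

If $\|\eta^{(n)}\|<M$ throughout, there is only one stage, and Theorem~\ref{thm:avoid} gives the first part of (iv). If $\|\eta^{(n)}\|=O(\mathrm e^{\gamma t})$, there is a last stage. Its tolerance and time scale are constant multiples of $\varepsilon$ and $\tau$, and the earlier corrections have compact support. So \eqref{eq:effort} and \eqref{eq:clear} hold for large $t$ with another constant. On the remaining compact interval, $e^{(k)}$ is bounded and the jet has positive distance from $\Sigma$. Decreasing the constant completes the proof. \hfill$\blacksquare$

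\subsection{Proof of Corollary~\ref{cor:input}}\label{app:input}

By Lemma~\ref{lem:nominal}(iii), the second part of Theorem~\ref{thm:main}(iv) applies. Since $\tau\le1$, we have $\dist_1\ge\tau^{k-1}\dist_\tau$. With Theorem~\ref{thm:main}(iii), this gives
\[
\|y^{[k]}(t)\|+\frac1{\dist_1(y^{[k-1]}(t),\Sigma)}=O(\mathrm e^{\vartheta_0\beta t}),
\]
where $\vartheta_0$ depends only on $k$ and $n$.

If $\beta=0$, then $y^{[k]}$ stays in a compact subset of the domain of \eqref{eq:param}, so $x$ and $u$ are bounded. The error bound follows from Lemma~\ref{lem:nominal}(ii) with $W=1$, because $w\to0$ and eventually $|s|\le\rho/(2c_0)$.

If $\alpha$ is semialgebraic, so is $\Sigma$. For large $\varrho$, the maximum of $\|\alpha(\zeta,v)\|$ over the compact set where $\|(\zeta,v)\|\le\varrho$ and $\dist_1(\zeta,\Sigma)\ge1/\varrho$ is a finite semialgebraic function of $\varrho$. Such a function is eventually bounded by a power of $\varrho$ \cite{vdm}, which proves (ii). \hfill$\blacksquare$

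\subsection{Proof of Theorem~\ref{thm:codim}}\label{app:codim}

By (F1), $\Sigma$ contains a nonempty hypersurface $S=\{\zeta\in V:\phi(\zeta)=0\}$, where $V$ is open, $\phi$ is $C^2$, and $D\phi\ne0$ on $V$. Define
\[
J\zeta:=(\zeta_1,\dots,\zeta_{k-1},0),\qquad \iota v:=(0,\dots,0,v).
\]
We claim that $D\phi(\zeta)(J\zeta+\iota v)\ne0$ for some $\zeta\in S$ and $v\in\R^m$. Otherwise the vector field $\zeta\mapsto J\zeta$ and all constant fields $\iota v$ are tangent to $S$, and so are their Lie brackets. The bracket of a constant field $z$ with $J\zeta$ is, up to sign, the constant field $Jz$. By induction all fields $J^l\iota v$ are tangent to $S$. They span $\R^N$, which is a contradiction.

For such $\zeta$ and $v$, let $P(t):=P_\zeta(t)+vt^k/k!$. The function $\phi(P^{[k-1]}(t))$ has a simple zero at $t=0$. Choose $h>0$ so that $P^{[k-1]}([-h,h])\subset V$ and this function has opposite signs at $\pm h$. Let $y_{\rm d}$ be smooth, of period $4h$, and equal to $P$ on $[-h,h]$.

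Suppose that $y^{[k-1]}-y_{\rm d}^{[k-1]}\to0$. For each large integer $l$, the jet of $y$ stays in $V$ on $[4lh-h,4lh+h]$, and $\phi(y^{[k-1]})$ has opposite signs at the endpoints. By the intermediate value theorem, the jet meets $S\subset\Sigma$ in this interval. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We start from a curve that returns to $\Sigma$ periodically, and subtract a prediction of the correction made from its past values.

\emph{1) The base curve.} Pick $\zeta^1\in\Sigma$ and a smooth function $\psi$, supported in $(-1,1)$ and equal to one near zero. For $t\ge0$, set
\[
\eta_0(t):=P_{\zeta^0}(t)\psi(t/T)+\sum_{l\ge1}P_{\zeta^1}(t-2lT)\,\psi(t/T-2l).
\]
The terms have disjoint supports, and their $n$th derivatives are $O(T^{k-1-n})$ as $T\to\infty$. Fix $T$ so large that $\|\eta_0^{(n)}\|\le M/2$. Then $\eta_0\in\mathcal H$, and its jet equals $\zeta^1$ at the times $2lT$, $l\ge1$.

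\emph{2) A delayed predictor.} Fix a smooth scalar function $\mathcal K$, supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,k$. Extend any correction $e$ by zero to negative times; the extension is $C^{k-1}$. For $h>0$, define the smooth curve
\[
(\mathcal Se)(t):=\int_1^2\mathcal K(\sigma)\,e(t-h\sigma)\,\mathrm d\sigma .
\]
There are $C_1,C_2>0$, depending only on $k$ and $n$, such that
\begin{align}
\|(e-\mathcal Se)^{(j)}\|&\le C_1\varepsilon h^{k-1-j},\qquad 0\le j<k,\label{eq:S1}\\
\|(\mathcal Se)^{(n)}\|&\le C_2\varepsilon h^{k-1-n}.\label{eq:S2}
\end{align}
For $j=k-1$, \eqref{eq:S1} is the triangle inequality. For $j<k-1$, expand $e^{(j)}(t-h\sigma)$ about $t$ to degree $k-2-j$, and use the moment conditions and $\|e^{(k-1)}\|\le\varepsilon$. For \eqref{eq:S2}, place $k-1$ derivatives on $e$ and the others on the kernel. Choose $h:=(2C_2)^{1/(n-k+1)}\tau$, so that the right side of \eqref{eq:S2} equals $M/2$.

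\emph{3) The adverse curve.} Define $\eta_{l+1}:=\eta_0-\mathcal Se[\eta_l]$ for $l\ge0$. These curves are uniformly bounded and agree with $\eta_0$ on $[0,h]$. By \eqref{eq:S2} they belong to $\mathcal H$. If $\eta_l=\eta_{l-1}$ on $[0,lh]$, then causality and the delay in $\mathcal S$ give $\eta_{l+1}=\eta_l$ on $[0,(l+1)h]$. So the sequence is eventually constant on each bounded interval. Its limit $\eta$ belongs to $\mathcal H$ and, again by causality, satisfies $\eta=\eta_0-\mathcal Se[\eta]$. Hence
\[
y=\eta_0+e[\eta]-\mathcal Se[\eta].
\]
At each time $2lT$ with $l\ge1$, \eqref{eq:S1} gives
\[
|y^{[k-1]}-\zeta^1|_\tau\le C_1\varepsilon\max_{0\le j<k}(h/\tau)^{k-1-j}=:C_*\varepsilon .
\]
The ratio $h/\tau$ depends only on $k$ and $n$, and so does $C_*$. \hfill$\blacksquare$

\end{document}
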